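# An O(α²)-Approximation Algorithm for the Minimum Power Partial Cover Problem in Any Euclidean Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the minimum power partial cover problem (MinPowerPartCov), a sensor serving a ball of radius $r$ consumes power $c\cdot r^\alpha$, and at least $k$ given points must be served with the least total power. Li, Ran and Zhang obtained ratio $3^\alpha$ in the plane, by a proof whose only geometric ingredient is the triangle inequality. We ask how much of this exponential dependence on $\alpha$ is removed by Euclidean geometry alone, with no bound on the dimension. We give a randomized algorithm with expected ratio $O(d\log(1+\alpha^2/d))$ in $\mathbb R^d$, and hence $O(\alpha^2)$ in every dimension. Its expected running time is polynomial in the input length and $\alpha$. When $d$ and $\alpha$ are part of the input, $O(\alpha^2)$ is optimal up to a constant factor, unless NP has randomized quasi-polynomial-time algorithms. Under the same assumption, no ratio polynomial in $\alpha$ is achievable in general metric spaces. Unconditionally, the natural linear program for covering all points has integrality gap $\Theta(\alpha^2)$ when $d\ge\alpha^2$.

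**Keywords:** Power · Partial cover · Approximation algorithm · High dimension · Integrality gap

## 1 Introduction

In a standard model of wireless coverage, a sensor $s$ reaches every point within distance $r(s)$ at the price of a power

$$p(s)=c\cdot r(s)^\alpha, \tag{1}$$

where $\alpha\ge1$ is the *attenuation factor*. Given a set of points and a set of sensors, the *minimum power cover* problem (MinPowerCov) asks for radii that reach all points with the least total power. In the *minimum power partial cover* problem (MinPowerPartCov), it is enough to reach $k$ points. The same objective is used in clustering, where $\alpha$ controls the penalty on wide clusters, the unreached points are outliers, and the dimension is often large.

Li, Ran and Zhang [12] gave a $3^\alpha$-approximation for MinPowerPartCov in the plane. They find pairwise disjoint disks whose power is at most the optimum, and then triple the radii. Their analysis is valid in every metric space. The better ratios known in the plane all depend on the dimension being small.

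This leaves a question between the two settings. *Does Euclidean distance by itself, in arbitrarily many dimensions, allow a ratio that is not exponential in $\alpha$?* A ratio polynomial in $\alpha$ leaves room to stretch a typical radius only by a factor close to 1, so tripling is no longer available. We show that the answer is yes, and that the right order is $\alpha^2$.

### 1.1 Related Works

MinPowerPartCov is a weighted partial set cover problem, so the greedy algorithm has ratio $O(\log k)$ [19]. For MinPowerCov in a metric space, ratio $3^\alpha$ follows from the primal-dual method of Charikar and Panigrahy [7].

In the plane, MinPowerCov is NP-hard for every $\alpha>1$ [1]. It has a PTAS when both $\alpha$ and the dimension are fixed [4], and Ran et al. [16] gave a PTAS for the partial problem in the plane. Dai et al. [8] improved the ratio of [12] to $O(\alpha)$ in the plane. A constant ratio in the plane follows from quasi-uniform sampling [6,20] and the reduction from partial cover to full cover of Inamdar and Varadarajan [10]. In $\mathbb R^d$, the $\varepsilon$-net method [5] loses a factor that grows with $d$ and with the size of the solution.

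The closest work on unbounded dimension is by Bandyapadhyay and Varadarajan [2], who name high-dimensional Euclidean space as a motivation. For fixed $\alpha$ they give a quasi-PTAS for MinPowerCov in any metric space, where the exponent of the running time is exponential in $\alpha$. They also prove logarithmic hardness in general metrics when $\alpha$ is at least the logarithm of the number of points. Recently, a PTAS was found for metric clustering with minimum sum of radii [9], also with outliers [22]. That objective corresponds to $\alpha=1$.

To our knowledge, when $d$ and $\alpha$ are part of the input, no polynomial-time ratio better than $\min\{3^\alpha,O(\log k)\}$ was known in Euclidean space.

### 1.2 Contribution

We prove the following results.

- MinPowerPartCov in $\mathbb R^d$ has a randomized algorithm with expected ratio $O(d\log(1+\alpha^2/d))$ (Theorem 2). This is $O(\alpha^2)$ for all $d$, and $O(\log(1+\alpha))$ for fixed $d$. The bound $O(\alpha^2)$ also holds in $\ell_q$ for $1\le q\le2$.
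- The natural linear program for MinPowerCov in $\mathbb R^d$ has integrality gap $\Omega(\min\{\alpha^2,d\})$, so our analysis is tight for $d\ge\alpha^2$. In general metrics the gap comes arbitrarily close to $3^\alpha$ (Theorem 3).
- Unless NP has randomized quasi-polynomial-time algorithms, ratio $o(\alpha^2)$ is impossible when $d$ and $\alpha$ are part of the input. In general metrics, every ratio polynomial in $\alpha$ is then impossible (Theorem 4).

The constants are not optimized. The algorithm does not improve on known results in the plane, or on $3^\alpha$ for small $\alpha$.

The algorithm samples disks from a fractional solution and stretches each squared radius by a factor $1+O(1+\xi)/\alpha$, where $\xi$ is exponentially distributed. The difficulty is to cover all points of a region at once, since their number is not bounded in terms of $\alpha$. In place of a union bound we perturb each point by Gaussian noise and change measure. This device comes from the PAC-Bayesian margin bounds of Langford and Shawe-Taylor [11] and McAllester [15]. Exponentially distributed radii are familiar from metric decompositions [3]. Here they serve to control the disks that narrowly miss a point, however large the fractional mass of the region is. A median argument in the spirit of filtering [13] then handles disks of different sizes.

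The preprocessing follows [10], and the hardness proof follows the pattern of Lund and Yannakakis [14] with a different gadget.

## 2 The Problem and a Preprocessing

**Definition 1 (MinPowerPartCov in $\mathbb R^d$).** *The input is a set $X\subset\mathbb R^d$ of $n$ points, a set $\mathcal S\subset\mathbb R^d$ of $m$ sensors, an integer $k\le n$ and a number $\alpha\ge1$. A* disk *$D=Disk(s,r)$ is the closed Euclidean ball with center $s\in\mathcal S$ and radius $r(D)=r$. Its power is $p(D)=c\cdot r^\alpha$. The goal is to find a family of disks of minimum total power whose union contains at least $k$ points of $X$.*

We write $opt$ for the minimum. A family may have several disks at one sensor, since all but the largest can be discarded. A point located at a sensor is covered for free, so we delete such points and decrease $k$ accordingly. We assume that $k\geq 1$ afterwards.

Let $\mathcal D$ be the set of at most $mn$ disks that have a point of $X$ on their boundary. Their radii are positive, and some optimal solution is contained in $\mathcal D$. For $x\in\mathbb R_{\ge0}^{\mathcal D}$ and $v\in X$, put

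$$p(x)=\sum_{D\in\mathcal D}x_D\,p(D),\qquad x(v)=\sum_{D\ni v}x_D .$$

We call $x$ a *fractional cover* of $Y\subseteq X$ if $x(v)\ge1$ for all $v\in Y$. Let $lp(Y)$ be the least power of a fractional cover of $Y$.

"Polynomial" always means polynomial in the input length and $\alpha$. We count evaluating elementary functions and drawing Poisson or exponential variables as basic operations. Rounding the objective coefficients of our linear programs to powers of two would change only the constants.

As in [12], we guess the largest disk $D_{\max}$ of an optimal solution. We then solve

$$\min\Big\{p(x):\ x\ge0,\ \ x_D=0\text{ if }r(D)>r(D_{\max}),\ \ 0\le z_v\le\min\{1,x(v)\},\ \ \sum_{v\in X}z_v\ge k\Big\}. \tag{2}$$

For the correct guess, the value of (2) is at most $opt$. Given an optimal $x$, let $H=\{v\in X:x(v)\ge1/2\}$. Then $lp(H)\le2p(x)$. The following lemma, whose argument is that of [10], deals with the other points.

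**Lemma 1.** *In polynomial time one can find a family $\mathcal G$ that covers at least $k-|H|$ points of $X\setminus H$ and has $p(\mathcal G)\le2p(x)+p(D_{\max})$.*

*Proof.* Let $L=X\setminus H$ and $k'=k-|H|$. If $k'\le0$, take $\mathcal G=\emptyset$. Otherwise, note that $\sum_{v\in L}x(v)\ge k'$. Let $C\subseteq L$ be the set covered so far. While $|C|<k'$, add a disk with $x_D>0$ that minimizes $p(D)/|D\cap(L\setminus C)|$. At each step,

$$\sum_D x_D\,|D\cap(L\setminus C)|=\sum_{v\in L\setminus C}x(v)\ge k'-\frac{|C|}2>\frac{k'}2 .$$

So the chosen disk costs at most $2p(x)/k'$ per newly covered point. The disks before the last one cover fewer than $k'$ points of $L$, and hence cost at most $2p(x)$ in total. The last one costs at most $p(D_{\max})$. □

## 3 A Randomized Rounding Algorithm

We first show how to cover any $Y\subseteq X$ with power comparable to $lp(Y)$. We then apply this to $H$.

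### 3.1 Algorithm After the Preprocessing

Set

$$T=17+4(d+1)\ln\Big(1+\frac{50\alpha^2}{d+1}\Big). \tag{3}$$

Then $T=O(d\log(1+\alpha^2/d))$ and $T\le17+200\alpha^2$. All statements below remain true for any larger value of $T$.

---

**Algorithm 1.** $Sample(x)$

**Input:** A vector $x\in\mathbb R_{\ge0}^{\mathcal D}$.
**Output:** A family of disks.

1. For each $D\in\mathcal D$, create a Poisson number of *copies* of $D$, with mean $Tx_D$.
2. Give each copy an exponential random variable $\xi$ with mean 1. All random choices are independent.
3. For each copy $(D,\xi)$ with $D=Disk(s,r)$, output $Disk\big(s,\ r\sqrt{1+(\xi+6)/\alpha}\,\big)$.

---

**Lemma 2.** *The expected power of $Sample(x)$ is at most $41\,T\,p(x)$.*

*Proof.* A copy $(D,\xi)$ has power $p(D)\big(1+(\xi+6)/\alpha\big)^{\alpha/2}\le p(D)\,e^{3+\xi/2}$. We have $\mathbb E\,e^{\xi/2}=2$ and $2e^3<41$. □

For $D=Disk(s,r)$, define

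$$h_D(v)=\alpha\Big(\frac{\|v-s\|^2}{r^2}-1\Big).$$

Thus $v\in D$ if and only if $h_D(v)\le0$. The disk output for a copy $(D,\xi)$ misses $v$ if and only if $h_D(v)-\xi>6$.

The analysis uses the test function

$$F(t)=\begin{cases}-1,& t\le0,\\[2pt] \tfrac14e^{-2t},& t>0.\end{cases}$$

Its positive tail decays faster than an exponential distribution of mean 1, but more slowly than a Gaussian. These two facts give the two parts of the next lemma.

**Lemma 3.** *Let $\xi$ be exponential with mean 1, and let $Z$ be standard normal.*

*(i) For every real $h$ we have $\mathbb E\,e^{F(h-\xi)}\le1$. If $h\le0$, then $\mathbb E\,e^{F(h-\xi)}\le1/2$.*

*(ii) For $t\ge6$ and $0<\theta\le1$ we have $\mathbb E\,F(t+\theta Z)\ge0$.*

*Proof.* (i) If $h\le0$, the expectation is $1/e$. If $h>0$, then $t=h-\xi$ has density $e^{t-h}$ on $(-\infty,h]$. Using $e^y-1\le2y$ for $0\le y\le1$, we get

$$\mathbb E\,e^{F(h-\xi)}-1\le e^{-h}\Big(\frac1e-1+\int_0^\infty e^{t}\cdot\frac12e^{-2t}\,dt\Big)=e^{-h}\Big(\frac1e-\frac12\Big)<0 .$$

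(ii) The value $F(t+\theta Z)$ is $-1$ with probability at most $e^{-t^2/2}<1/4$, and it is positive otherwise. The event $-t<\theta Z\le0$ has probability at least $1/4$, and on this event the value is at least $e^{-2t}/4$. So the expectation is at least $e^{-2t}/16-e^{-t^2/2}$. This is positive, because $t^2/2-2t\ge6>\ln16$. □

The next lemma is the main step, and the only one that uses Euclidean geometry.

**Lemma 4.** *Fix $o\in\mathbb R^d$ and $\rho>0$. Let $V$ be the set of points $v\in X$ such that*

$$\|v-o\|\le\rho\qquad\text{and}\qquad\sum_{D\ni v,\ r(D)\ge\rho}x_D\ge\frac12 .$$

*With probability at least $7/8$, $Sample(x)$ covers all of $V$.*

*Proof.* Translate and scale so that $o=0$ and $\rho=1$. This does not change the values $h_D(v)$. Let $\mathcal A$ be the set of disks of $\mathcal D$ that have radius at least 1 and meet the unit ball.

Put $\ell=d+1$, and lift each $v\in V$ to $\hat v=(v,\|v\|^2)\in\mathbb R^{\ell}$. Then $\|\hat v\|^2\le2$. For $D=Disk(s,r)\in\mathcal A$, define an affine function on $\mathbb R^\ell$ by

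$$\hat h_D(w)=\langle a_D,w\rangle+\alpha\Big(\frac{\|s\|^2}{r^2}-1\Big),\qquad a_D=\frac{\alpha}{r^2}\,(-2s,\,1).$$

We have $\hat h_D(\hat v)=h_D(v)$. Since $r\ge1$ and $\|s\|\le r+1\le2r$,

$$0<\|a_D\|\le\sqrt{17}\,\alpha<5\alpha. \tag{4}$$

For $w\in\mathbb R^\ell$, define

$$S(w)=\sum_{\text{copies }(D,\xi),\ D\in\mathcal A}F\big(\hat h_D(w)-\xi\big),\qquad \Phi(w)=\sum_{D\in\mathcal A:\ \hat h_D(w)\le0}x_D .$$

The function $S$ is random, while $\Phi$ is not. For fixed $w$, the formula for the exponential moment of a Poisson sum and Lemma 3(i) give

$$\mathbb E\,e^{S(w)}=\exp\Big(\sum_{D\in\mathcal A}Tx_D\big(\mathbb E\,e^{F(\hat h_D(w)-\xi)}-1\big)\Big)\le e^{-T\Phi(w)/2}. \tag{5}$$

Let $\sigma=1/(5\alpha)$ and $\tau^2=\sigma^2+2/\ell$. Let $P$ be the Gaussian distribution $N(0,\tau^2I)$ on $\mathbb R^\ell$, and put

$$W=\int e^{S(w)+T\Phi(w)/2}\,dP(w).$$

By (5) and Fubini's theorem, $\mathbb E\,W\le1$. Hence $W\le8$ with probability at least $7/8$. We show that every outcome with $W\le8$ covers $V$.

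Fix such an outcome, and suppose that some $v\in V$ is missed. Let $Q=N(\hat v,\sigma^2I)$. Writing $W$ as an integral against $Q$ and applying Jensen's inequality gives

$$\ln 8\ \ge\ \ln W\ \ge\ \mathbb E_Q S+\frac T2\,\mathbb E_Q\Phi-\mathrm{KL}(Q\,\|\,P), \tag{6}$$

where $\mathrm{KL}(Q\|P)=\mathbb E_Q\ln(dQ/dP)$. We bound the three terms on the right.

By (4), when $w$ is drawn from $Q$, the value $\hat h_D(w)$ is distributed as $h_D(v)+\theta_DZ$ with $0<\theta_D\le1$. Since $v$ is missed, every copy has $h_D(v)-\xi>6$. Lemma 3(ii), applied to each term of $S$, gives $\mathbb E_QS\ge0$.

Every disk $D\ni v$ of radius at least 1 belongs to $\mathcal A$. For such a disk, $\hat h_D(w)\le0$ holds with $Q$-probability at least $1/2$. By the definition of $V$, it follows that $\mathbb E_Q\Phi\ge1/4$.

Finally, $\ell\sigma^2+\|\hat v\|^2\le\ell\tau^2$, and so

$$\mathrm{KL}(Q\,\|\,P)=\frac12\Big(\frac{\ell\sigma^2+\|\hat v\|^2}{\tau^2}-\ell+\ell\ln\frac{\tau^2}{\sigma^2}\Big)\le\frac\ell2\ln\Big(1+\frac{50\alpha^2}{\ell}\Big).$$

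Now (6) yields $T\le8\ln8+4\ell\ln(1+50\alpha^2/\ell)$. This contradicts (3), because $8\ln8<17$. □

Lemma 4 concerns one region and the disks that are at least as large as that region. To use it globally, we split the fractional cover of each point at its median radius. The larger disks are used to cover the point, and the smaller disks pay if this fails.

**Lemma 5.** *Let $x$ be a fractional cover of $Y$, and let $Y'$ be the set of points of $Y$ missed by $Sample(x)$. Then $\mathbb E\,lp(Y')\le p(x)/4$ and $\mathbb E\,|Y'|\le|Y|/8$.*

*Proof.* For $v\in Y$, let $\rho(v)$ be the least $\rho$ such that the disks containing $v$ with radius at most $\rho$ have total $x$-value at least $1/2$. Since $x(v)\ge1$,

$$\sum_{D\ni v,\ r(D)\le\rho(v)}x_D\ge\frac12\qquad\text{and}\qquad\sum_{D\ni v,\ r(D)\ge\rho(v)}x_D\ge\frac12. \tag{7}$$

Call a disk $D=Disk(s,r)\in\mathcal D$ *bad* if it contains a point $v\in Y'$ with $\rho(v)\ge r$. By the second inequality in (7), such a point lies in the set $V$ of Lemma 4 for $o=s$ and $\rho=r$. So each disk is bad with probability at most $1/8$.

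Put $x'_D=2x_D$ if $D$ is bad, and $x'_D=0$ otherwise. If $v\in Y'$, then every disk $D\ni v$ with $r(D)\le\rho(v)$ is bad. By the first inequality in (7), $x'$ is a fractional cover of $Y'$. Hence $\mathbb E\,lp(Y')\le\mathbb E\,p(x')\le p(x)/4$.

For the second claim, fix for each $v\in Y$ one disk $D\ni v$ with $r(D)\le\rho(v)$. The point $v$ can be missed only if this disk is bad. □

---

**Algorithm 2.** $Cover(Y)$

**Input:** A set $Y\subseteq X$.
**Output:** A family $\mathcal M$ of disks covering $Y$.

1. Set $\mathcal M\leftarrow\emptyset$.
2. While $Y\ne\emptyset$, compute an optimal fractional cover $x$ of $Y$, add $Sample(x)$ to $\mathcal M$, and delete the covered points from $Y$.
3. Return $\mathcal M$.

---

**Theorem 1.** *Algorithm 2 runs in expected polynomial time, and it returns a cover of $Y$ with expected power at most $55\,T\cdot lp(Y)$.*

*Proof.* Let $Y_i$ be the set that remains after $i$ rounds. By Lemma 5, $\mathbb E\,lp(Y_i)\le4^{-i}lp(Y)$ and $\mathbb E\,|Y_i|\le8^{-i}n$. So the expected number of rounds is $O(\log(2n))$. An optimal fractional cover has all $x_D\le1$, so a round creates at most $Tmn$ copies in expectation. By Lemma 2, the expected power is at most $41T\sum_{i\ge0}4^{-i}lp(Y)\le55\,T\cdot lp(Y)$. □

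### 3.2 The Whole Algorithm

Algorithm 3 tries every guess and combines the two parts.

---

**Algorithm 3.** $PartialCover(X,\mathcal S,k,\alpha)$

**Input:** An instance of MinPowerPartCov.
**Output:** A family of disks covering at least $k$ points.

1. For each $D_{\max}\in\mathcal D$ such that (2) is feasible:
   - solve (2), and compute the set $H$ and the family $\mathcal G$ of Lemma 1;
   - record the family $\mathcal G\cup Cover(H)$.
2. Return a recorded family of least power.

---

**Theorem 2.** *Algorithm 3 runs in expected polynomial time and always covers at least $k$ points. Its expected power is at most $(110\,T+3)\,opt$. The ratio is thus $O(d\log(1+\alpha^2/d))$, and in particular $O(\alpha^2)$.*

*Proof.* Every recorded family covers $H$ and at least $k-|H|$ other points. For the correct guess, $p(x)\le opt$ and $p(D_{\max})\le opt$. Hence $p(\mathcal G)\le3\,opt$ by Lemma 1. Also $lp(H)\le2\,opt$, so Theorem 1 bounds the expected power of $Cover(H)$ by $110\,T\cdot opt$. □

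**Corollary 1.** *For $1\le q\le2$, MinPowerPartCov with $\ell_q$ distances has a randomized algorithm with expected ratio $O(\alpha^2)$ and expected polynomial running time, in any dimension.*

*Proof.* By a theorem of Schoenberg [18], a finite set with the distance $\|u-v\|_q^{q/2}$ embeds isometrically in a Euclidean space. So the instance is a Euclidean instance with attenuation factor $\alpha'=2\alpha/q\le2\alpha$. With $T=17+200\alpha'^2$, Algorithm 3 reads only distances, and the embedding need not be computed. □

## 4 Lower Bounds

Both Euclidean lower bounds rest on the same observation. Moving a point by a vector of bounded length can take it out of about $\alpha^2$ disks whose centers lie in orthogonal directions. Stretching these disks does not help, because the extra power outweighs the extra movement that it forces.

**Lemma 6.** *Let $p_1,\dots,p_b\ge1$ have sum at most $\alpha^2/144$. Then there are positive integers $j_1,\dots,j_b$ with $\sum_i j_i^2\le\alpha^2$ and*

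$$\Big(1+\frac{2j_i}{3\alpha}\Big)^{\alpha/2}>p_i\quad\text{for all }i .$$

*Proof.* Take $j_i=\lfloor6\ln p_i\rfloor+1$. Since $\ln p\le2(\sqrt p-1)$, we have $j_i\le12\sqrt{p_i}$. Hence $\sum_i j_i^2\le\alpha^2$, and in particular $j_i\le\alpha$. As $\ln(1+y)\ge y/2$ on $[0,1]$, the left side is at least $e^{j_i/6}>p_i$. □

In this section $k=n$. We assume that a cover has at most one disk per sensor, and that each of its disks contains a point.

### 4.1 The Integrality Gap

The *integrality gap* is the supremum of $opt/lp(X)$ over all instances with $k=n$.

**Theorem 3.** *In $\mathbb R^d$, the integrality gap is $\Omega(\min\{\alpha^2,d\})$ and $O(d\log(1+\alpha^2/d))$. In particular, it is $\Theta(\alpha^2)$ for $d\ge\alpha^2$. Over all metric spaces, it is at least $3^\alpha$.*

*Proof.* The upper bound is Theorem 1. For the lower bound, let $g=\min\{\lfloor\alpha^2/144\rfloor,\lfloor(d-1)/2\rfloor\}$. If $g=0$, the claim follows because the gap is at least 1.

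Otherwise, work in $\mathbb R^{2g+1}$ with sensors $\alpha e_1,\dots,\alpha e_{2g}$. For every $j\in\mathbb Z_{\ge0}^{2g}$ with $\|j\|\le\alpha$ and at most $g$ nonzero entries, create the point

$$v_j=\big(-j,\ \sqrt{\alpha^2-\|j\|^2}\,\big).$$

Then $\|v_j-\alpha e_i\|^2=2\alpha^2+2\alpha j_i$. Choose $c$ so that radius $\sqrt2\,\alpha$ has power 1. Reaching $v_j$ from sensor $i$ then needs power $(1+j_i/\alpha)^{\alpha/2}$.

Every point lies in at least $g$ of the $2g$ disks of power 1. Giving each of these disks value $1/g$ shows that $lp(X)\le2$.

Suppose there is a cover of power at most $g$. Each of its disks has power at least 1, so it uses at most $g$ sensors. Apply Lemma 6 to their powers, and set $j_i=0$ at the unused sensors. The resulting point $v_j$ is missed, a contradiction. So the gap exceeds $g/2$.

For general metrics, let $c=1$ and $g=\lceil3^\alpha\rceil$. Take $m>g$ sensors, and one point for every set $J$ of $g$ sensors. This point has distance 3 to the sensors in $J$ and distance 1 to the others. Any two points, and any two sensors, are at distance 2. These distances form a metric, and $lp(X)\le m/(m-g)$. A cover needs either a disk of radius at least 3 or more than $g$ disks of radius at least 1. So $opt\ge3^\alpha$. Now let $m\to\infty$. □

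### 4.2 Hardness of Approximation

A *label cover* instance consists of a bipartite graph, an alphabet $\Sigma$, and a set of allowed pairs of labels for each edge. A labeling of the vertices *satisfies* an edge if it gives that edge an allowed pair. We use the following standard consequence of the PCP theorem and parallel repetition [17]; see also [21, Chap. 29].

**Lemma 7 ([17,21]).** *Given a 3SAT formula of size $N$ and an integer $t\ge2$, one can construct in time $N^{O(\log t)}$ a label cover instance with the following properties. The graph is regular and has $\nu=N^{O(\log t)}$ vertices, and $|\Sigma|=t^{O(1)}$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a fraction $1/t$ of the edges.*

The lemma is often stated for a biregular graph with sides $U_1,U_2$. Taking $|U_2|$ copies of each vertex of $U_1$ and $|U_1|$ copies of each vertex of $U_2$ makes the graph regular and preserves the optimum.

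**Theorem 4.** *Assume that 3SAT has no randomized quasi-polynomial-time algorithm. Then no randomized polynomial-time algorithm for MinPowerCov achieves either of the following for all sufficiently large $\alpha$:*

*(i) expected ratio $\alpha^2/1200$ in Euclidean space, with the dimension part of the input;*

*(ii) expected ratio $\alpha^C$ in general metric spaces, for any fixed $C$.*

*Proof.* (i) Take a formula of sufficiently large size $N$. Put $\alpha=12\lceil\log^2N\rceil$ and $g=\alpha^2/144$, and apply Lemma 7 with $t=g^2$. Since $\log\nu=O(\log N\log\log N)$, we have

$$(5/3)^{\alpha/2}>g\nu. \tag{8}$$

*Construction.* Use an orthonormal basis with a vector $f_u$ for each vertex $u$, a vector $e_{u,a}$ for each vertex $u$ and label $a$, and $\alpha^2$ padding vectors. For each pair $(u,a)$, place a sensor at

$$s_{u,a}=\alpha\,(f_u+e_{u,a}).$$

For an edge $uw$, call a set $J\subseteq\{u,w\}\times\Sigma$ *admissible* if $|J|\le g$ and $J$ contains no two elements $(u,a),(w,b)$ that form an allowed pair for $uw$. For every edge $uw$, and every nonnegative integer vector $j$ with admissible support and $\|j\|\le\alpha$, create the point

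$$v_{uw,j}=\alpha(f_u+f_w)-\sum_{(y,a)}j_{y,a}\,e_{y,a}+\pi_j .$$

Here $\pi_j$ is the sum of the first $\alpha^2-\|j\|^2$ padding vectors. Each edge contributes at most $(2\alpha|\Sigma|+1)^g$ points, so the construction takes quasi-polynomial time.

Every point has squared norm $3\alpha^2$, and every sensor has squared norm $2\alpha^2$. Therefore

$$\|v_{uw,j}-s_{y,a}\|^2=\begin{cases}3\alpha^2+2\alpha\,j_{y,a},& y\in\{u,w\},\\ 5\alpha^2,&\text{otherwise.}\end{cases}$$

Choose $c$ so that radius $\sqrt3\,\alpha$ has power 1. Reaching $v_{uw,j}$ from $s_{y,a}$ then needs power $\big(1+2j_{y,a}/(3\alpha)\big)^{\alpha/2}$ in the first case, and $(5/3)^{\alpha/2}$ in the second.

*Satisfiable formulas.* Let $\lambda$ be a labeling that satisfies all edges. Give power 1 to each sensor $s_{u,\lambda(u)}$. An admissible set for $uw$ omits $(u,\lambda(u))$ or $(w,\lambda(w))$, so every point is covered. Hence $opt\le\nu$.

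*Unsatisfiable formulas.* Suppose there is a cover of power at most $g\nu/4$. By (8), a point of the edge $uw$ can be covered only from a sensor of $u$ or $w$. Let $\Lambda(u)$ be the set of labels $a$ such that $s_{u,a}$ is used, and let $p(u)$ be the total power of these sensors. Each used sensor has power at least 1, so $|\Lambda(u)|\le p(u)$.

By regularity, the average of $p(u)+p(w)$ over all edges $uw$ is at most $g/2$. So at least half of the edges have $p(u)+p(w)\le g$. For each such edge, $\Lambda(u)\times\Lambda(w)$ contains an allowed pair. Indeed, otherwise the used sensors of $u$ and $w$ would form an admissible set. Lemma 6 would then give a vector $j$ supported on this set such that $v_{uw,j}$ is missed.

Now label each vertex $u$ by a uniformly random element of $\Lambda(u)$, or arbitrarily if $\Lambda(u)$ is empty. Each of the above edges is satisfied with probability at least $4/g^2$. So some labeling satisfies a fraction at least $2/g^2>1/t$ of all edges, contradicting Lemma 7. Hence $opt>g\nu/4$.

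Suppose an algorithm has expected ratio $\alpha^2/1200<g/8$. For a satisfiable formula, Markov's inequality shows that it finds a cover of power at most $g\nu/4$ with probability at least $1/2$. For an unsatisfiable formula, no such cover exists. This decides 3SAT in randomized quasi-polynomial time.

(ii) We may assume that $C$ is a positive integer. Keep the same $\alpha$, and take $g=8\alpha^C$ and $t=g^2$. Then $3^\alpha>g\nu$ for large $N$. Let $c=1$, and keep one sensor $s_{y,a}$ for each pair $(y,a)$.

Create one point for each edge $uw$ and each admissible set $J$. Its distance to $s_{y,a}$ is 1 if $y\in\{u,w\}$ and $(y,a)\notin J$, and 3 otherwise. Any two points, and any two sensors, are at distance 2. This is a metric of quasi-polynomial size.

A satisfiable formula again gives $opt\le\nu$. A cover of power at most $g\nu/4$ has no disk of radius 3 or more. So if the used sensors of $u$ and $w$ form an admissible set $J$, the point of $uw$ and $J$ is missed. The rest of the argument is the same as in (i). □

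In Theorem 4, $\alpha$ grows with the input. Some growth is needed, in view of the quasi-PTAS of [2] for fixed $\alpha$.

## 5 Conclusion

We showed that Euclidean geometry reduces the ratio $3^\alpha$ for MinPowerPartCov to $O(\alpha^2)$, without any bound on the dimension. This order matches the integrality gap of the full cover problem. It is also the best possible in polynomial time when $d$ and $\alpha$ are part of the input, unless NP has randomized quasi-polynomial-time algorithms.

Two questions remain. For $3\le d\ll\alpha^2$, our bounds on the integrality gap differ by a factor of order $\log(\alpha^2/d)$, and we do not know which is closer to the truth. We also do not know the best dependence on $\alpha$ in $\ell_q$ for $2<q<\infty$, which lies between the Euclidean case and general metrics.
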